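\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}

\title{\bf More Objections than Envy: Fairness, Non-Wastefulness\\ and the Number of Colleges Under Hereditary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching is ER-$k$ if no student receives justified envy from more than $k$ others, and NW-$\ell$ if every claim on an empty seat meets more than $\ell$ objections. Wakasugi, Sun, Kimura and Yokoo proved that $\ell=k$ is attainable under all hereditary constraints, and that $\ell=k+1$ is not if the number of colleges is unrestricted. We show that with $m$ colleges the ratio $\ell/k$ can be raised toward $m/(m-1)$. Every market has an ER-$k$ matching that is NW-$\ell$ for $\ell=\max\{k,\lfloor m(k-E)/(m-1)\rfloor\}$, where $E$ depends only on $m$ and on how far the constraint is from being convex. For all linear packing constraints $E=20m^3$. For polymatroidal constraints $E=8m+5$, and the ratio improves to $r/(r-1)$ when only colleges within regions of size at most $r$ are jointly constrained. Both ratios are optimal. We also give polynomial-time algorithms that need no convexity. One obtains a smaller gain, still linear in $k$ for fixed $m$, when every college is sufficiently oversubscribed. Another attains $\ell=\lfloor mk/(m-1)\rfloor$ when students list at most two colleges, so the exact frontier for two colleges is $\ell=2k$. Finally, with $n$ students, the least $k$ for which ER-$k$ is always compatible with full non-wastefulness is $n-\lceil n/m\rceil$.
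\end{abstract}

\section{Introduction}

Many centralized matching markets restrict several institutions at once. Hospitals in a Japanese prefecture share a cap on residents \citep{KK15}, groups of Hungarian colleges have common quotas \citep{BFIM10}, and research projects draw on the budgets of shared supervisors \citep{ABB24}. These constraints are \emph{hereditary}: lowering the number of students at any institution preserves feasibility. Under such constraints there may be no matching that is both fair and non-wasteful \citep{KK17}, so a designer needs to know how much of one property must be given up for the other.

\citet{WSKY26} made this question quantitative. Their condition ER-$k$ allows each student to be the target of justified envy from at most $k$ others. Their condition NW-$\ell$ allows a claim on an empty seat to be refused only if more than $\ell$ students of higher priority object to it. They proved that ER-$k$ and NW-$k$ can always be met together, and gave a market in which ER-$k$ and NW-$(k+1)$ cannot. The frontier over all markets is therefore $\ell=k$.

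That market has as many colleges as students. We ask what can be guaranteed when the number $m$ of colleges is taken into account, and we obtain guarantees strictly beyond $\ell=k$. The reason is an asymmetry between the two notions. An unmatched student ranked just \emph{below} the last student admitted to a full college objects to claims from further down its list, but she envies nobody there. If every college keeps $d$ such students unmatched, each college gains $d$ objections free of envy. The cost is that the students kept for the other colleges may use up $(m-1)d$ of its $k$ units of envy. This suggests the target
\[
\ell=k+\Big\lfloor\frac{k}{m-1}\Big\rfloor=\Big\lfloor\frac{mk}{m-1}\Big\rfloor .
\]
The difficulty is that unmatching a student creates envy elsewhere. Other colleges must then change their admissions, which in turn changes who ought to be unmatched. The argument for $\ell=k$, in which students only ever improve, no longer applies.

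Our contributions are the following; Table~\ref{tab:results} lists them with their assumptions.

First, we prove that the target is attainable after subtracting from $k$ an error term that depends only on $m$ and on the \emph{convexity defect} $\Delta$ of the constraint (Theorem~\ref{thm:main}). The defect is zero for every system of linear packing constraints, including overlapping quotas and weighted budgets. For polymatroidal constraints the error is linear in $m$, and the ratio $\ell/k$ is governed by the size of the largest region. Under regional caps on groups of at most three colleges, for example, ER-$k$ is compatible with NW-$(3k/2-O(m))$.

Second, we show that these ratios cannot be improved (Theorem~\ref{thm:tight}). For linear and for polymatroidal constraints, the frontier is thus determined up to an additive term that is independent of $k$, of the quotas, and of the number of students.

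Third, since Theorem~\ref{thm:main} is an existence result and weakens as $\Delta$ grows, we give a polynomial-time algorithm whose guarantee does not involve $\Delta$ (Theorem~\ref{thm:reserve}). It requires every college to be oversubscribed, and its gain over $k$ is linear in $k$ with a much smaller coefficient.

Finally, we reach the target with no error, under arbitrary hereditary constraints, in two cases: when students list at most two colleges (Theorem~\ref{thm:two}), and when full non-wastefulness is required (Theorem~\ref{thm:full}). Whether the target is attainable in every market remains open.

\begin{table}[tb]
\centering\small
\caption{Values of $\ell$ for which ER-$k$ and NW-$\ell$ are compatible, with $n$ students and $m$ colleges. In the last three rows the constraint is an arbitrary hereditary one.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Assumption & Attainable $\ell$ & Reference\\
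\midrule
hereditary & $k$ & \citet{WSKY26}\\
hereditary, defect $\Delta$ & $\lfloor\frac{m}{m-1}(k-5m^2(4m+\Delta))\rfloor$ & Theorem~\ref{thm:main}(a)\\[2pt]
polymatroidal, regions of size $\le r$ & $\lfloor\frac{r}{r-1}(k-8m-5)\rfloor$ & Theorem~\ref{thm:main}(b)\\[2pt]
each college always has $\ge k$ unmatched applicants & $k+\lfloor k/(2^{m-1}m!)\rfloor-1$ & Theorem~\ref{thm:reserve}\\[2pt]
at most two colleges per student & $\lfloor mk/(m-1)\rfloor$ & Theorem~\ref{thm:two}\\[2pt]
$k\ge n-\lceil n/m\rceil$ & every $\ell$ & Theorem~\ref{thm:full}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is that of \citet{WSKY26}, whose model and definitions we adopt. Its revised version states that, for parameters below the number of students, ER-$k$ and NW-$\ell$ are universally compatible exactly when $\ell\le k$, and that matroidal constraints allow nothing better. Those statements range over all numbers of colleges, so they are consistent with ours. The case $k=\ell=0$ is the cutoff stability theorem of \citet{ABB24}. Two of our algorithms build on the idea, used in both papers, of lowering cutoffs one student at a time.

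Other relaxations of fairness have also been studied. \citet{Cho24} bound the number of students whom a given student envies. \citet{TKK25} bound the envy received from neighbors in an acquaintance graph, and obtain Pareto efficient mechanisms for graphs of small treewidth. Both papers use serial dictatorship with a carefully chosen order, as does our Theorem~\ref{thm:full}. \citet{Ham26} relaxes fairness through a threshold on the severity of a priority violation.

The proof of our main theorem draws on two established techniques. One is the pseudo-market of \citet{HZ79}, which \citet{HMPY18} equipped with priority-specific prices and \citet{EMZ21} extended to constraints. The other is to find a fractional solution and round it, as in \citet{Starr69} and, for stable matching, \citet{NV18} and \citet{SNL26}. In our market, the price a student pays at one college depends on how narrowly she misses the cutoff of a \emph{better} college. Our rounding preserves feasibility exactly and charges all errors to $k$ and $\ell$.

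\section{Preamble}

\subsection{Model}

A market has a set $S$ of $n$ students, a set $C$ of $m\ge2$ colleges, and a set $X\subseteq S\times C$ of mutually acceptable pairs. The \emph{applicants} of $c$ are $S_c=\{s:(s,c)\in X\}$, and $c$ ranks them by a strict priority order $\succ_c$. A \emph{prefix} of $c$ is an initial segment of this order. Student $s$ ranks her acceptable colleges by a strict order $\succ_s$, and prefers all of them to being unmatched, written $\emptyset$. Her \emph{options} are these colleges and $\emptyset$.

A matching $Y$ gives each student $s$ an option $Y_s$. Its \emph{load} $\nu(Y)\in\mathbb Z_+^C$ records the number of students at each college. We write $e_c$ for the unit vector of $c$ and put $e_\emptyset=0$.

\subsection{Hereditary Constraints}

A \emph{hereditary constraint} is a finite set $F\subseteq\mathbb Z_+^C$ that contains $0$ and contains every nonnegative integer vector below any of its members. A matching is \emph{feasible} if its load lies in $F$. Algorithms access $F$ through a polynomial-time membership test. Since $F$ is closed under setting a coordinate to zero, its convex hull $\conv F$ is also closed downward in $\mathbb R_+^C$.

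\begin{definition}[Convexity Defect]
The \emph{convexity defect} of $F$ is the least $\Delta$ such that every integer vector $\nu\in\conv F$ has some $\nu'\in F$ with $\nu'\le\nu$ and $\|\nu-\nu'\|_1\le\Delta$.
\end{definition}

If $F=\{\nu\in\mathbb Z_+^C:A\nu\le b\}$ for a nonnegative matrix $A$, we call $F$ a \emph{linear packing constraint}. Every integer point of $\conv F$ then satisfies $A\nu\le b$, so $\Delta=0$.

\begin{definition}[Polymatroidal Constraints and Regions]
The constraint $F$ is \emph{polymatroidal} if it is the set of integer points of an integral polymatroid. A partition of $C$ is a partition into \emph{regions} if a vector lies in $F$ whenever its restriction to each part, padded with zeros, lies in $F$.
\end{definition}

Polymatroidal constraints are the hereditary $M^\natural$-convex constraints of \citet{KTY18}. They include college capacities combined with disjoint or nested regional caps. The whole set $C$ can always be taken as a single region.

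\subsection{Fundamental Properties}

Let $Y$ be a feasible matching. An applicant $s$ of $c$ \emph{desires} $c$ if $c\succ_sY_s$. She \emph{claims} $c$ if, in addition, $\nu(Y)-e_{Y_s}+e_c\in F$. A student $t$ \emph{objects} to this claim if $t\succ_cs$, $t$ desires $c$, and $t$ does not claim $c$. The matching is \emph{non-wasteful} if there are no claims.

\begin{definition}[ER-$k$ and NW-$\ell$; \citealp{WSKY26}]
A feasible matching $Y$ is \emph{ER-$k$} if, whenever $Y_s=c$, at most $k$ students $t\succ_cs$ desire $c$. It is \emph{NW-$\ell$} if more than $\ell$ students object to every claim.
\end{definition}

We shall often use a consequence of heredity. If $\nu(Y)+e_c\in F$, then every student who desires $c$ claims it. Otherwise no unmatched student claims $c$.

\begin{proposition}[\citealp{WSKY26}]\label{prop:base}
Under hereditary constraints, for every $k\ge0$ some matching is ER-$k$ and NW-$k$.
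\end{proposition}

\begin{proof}
The empty matching is ER-$k$, so we may take an ER-$k$ matching that no other ER-$k$ matching Pareto dominates. Suppose a claim on $c$ has at most $k$ objections, and let $s$ be the highest-ranked claimant of $c$. Every student above $s$ who desires $c$ is among those objectors. Moving $s$ to $c$ therefore preserves ER-$k$, a contradiction.
\end{proof}

\section{Compatibility of ER-$k$ and NW-$\ell$ for $\ell>k$}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge0$ be an integer, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $F$ is hereditary with convexity defect $\Delta$, $r=m$, and $E=5m^2(4m+\Delta)$;
\item[(b)] $F$ is polymatroidal with regions of size at most $r$, where $r\ge2$, and $E=8m+5$.
\end{itemize}
Then there is a matching that is ER-$k$ and NW-$\ell$ for
\[
\ell=\max\Big\{k,\ \Big\lfloor\frac{r(k-E)}{r-1}\Big\rfloor\Big\}.
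\]
\end{theorem}

This is strictly stronger than Proposition~\ref{prop:base} once $k\ge rE+r-1$. By that proposition we may assume $\ell>k$. In case (a) we treat $C$ as one region. Put
\[
D=\begin{cases}(2m^2+1)(4m+\Delta)&\text{in case (a)},\\ 4m&\text{in case (b)},\end{cases}
\qquad \alpha=k-D-2,\qquad \beta=\ell+D.
\]
The number $D$ will bound how many students are affected by rounding. In both cases $E\ge2D+5$, so $\beta-\alpha+3\le\ell-k+E$. The inequality $(r-1)\ell\le r(k-E)$ can be rewritten as $(r-1)(\ell-k+E)\le k-E$. Hence
\begin{equation}\label{eq:slack}
\alpha-(r-1)(\beta-\alpha+3)\ \ge\ E-D-2\ >\ D .
\end{equation}

\subsection{A Fractional Equilibrium}

A \emph{fractional matching} $x$ gives each student $s$ a probability distribution $x_s$ over her options. Its load $\nu(x)$ is the vector of expected numbers of students. For $s\in S_c$, let $\delta_{sc}(x)$ be the probability that $s$ receives an option worse than $c$. Define
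\[
\delta_c(T;x)=\sum_{s\in T}\delta_{sc}(x)\quad(T\subseteq S_c),
\qquad
\pi_{sc}(x)=\delta_c(\{t:t\succ_cs\};x).
\]
Thus $\pi_{sc}$ is the expected number of students above $s$ who desire $c$. Going down the priority list of $c$, it starts at $0$ and grows in steps of at most one.

Fix continuous functions $g,h:\mathbb R\to[0,1]$ such that $g=0$ on $(-\infty,\alpha]$, $g=1$ on $[\alpha+1,\infty)$, $h=1$ on $[\alpha,\beta]$, and $h=0$ outside $(\alpha-1,\beta+1)$. Let $u_{sc}\in\{1,\dots,m\}$ be the number of options that $s$ ranks below $c$. Given prices $p\in\mathbb R_+^C$, define for each $(s,c)\in X$ a \emph{markup} and a \emph{surplus}:
\begin{align*}
\mu_{sc}&=1+(2m-1)\max\{h(\pi_{sc'}):c'\succ_sc,\ c'\text{ in the region of }c\},\\
U_{sc}&=u_{sc}-(m+1)\,g(\pi_{sc})-\mu_{sc}\,p_c .
\end{align*}
The maximum of the empty set is $0$, so $1\le\mu_{sc}\le2m$. We put $u_{s\emptyset}=U_{s\emptyset}=p_\emptyset=0$ and $\mu_{s\emptyset}=1$. An option is \emph{optimal} for $s$ if it maximizes her surplus.

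The term with $g$ keeps a student out of any college where she would attract too much envy. The markup acts on a student who narrowly misses a college $c'$. It drives her out of the worse colleges in the region of $c'$ unless their seats are cheap.

\begin{lemma}\label{lem:eq}
There are a fractional matching $x$ and prices $p\ge0$ such that every $x_s$ is supported on optimal options, $\nu(x)\in\conv F$, and $p\cdot\nu(x)\ge p\cdot\nu$ for all $\nu\in F$.
\end{lemma}

\begin{proof}
Consider triples $(x,y,p)$ of a fractional matching, a vector $y\in\conv F$, and prices $p\in[0,m+1]^C$. Map such a triple to the set of all triples $(\hat x,\hat y,\hat p)$ in which each $\hat x_s$ is supported on options optimal at $(x,p)$, $\hat y$ maximizes $p\cdot\hat y$, and $\hat p$ maximizes $\hat p\cdot(\nu(x)-y)$. The domain is compact and convex, the values are nonempty and convex, and the graph is closed because surpluses are continuous. Kakutani's theorem gives a fixed point.

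If $\nu_c(x)>y_c$ at the fixed point, then $p_c=m+1$. Every surplus at $c$ is then negative and $\nu_c(x)=0$, which is absurd. So $\nu(x)\le y$, and thus $\nu(x)\in\conv F$. If $\nu_c(x)<y_c$, then $p_c=0$. Hence $p\cdot\nu(x)=p\cdot y$.
\end{proof}

From now on $x$ and $p$ are fixed, and $\pi$, $\mu$ and optimality always refer to them. For each college define
\[
A_c=\{s\in S_c:\pi_{sc}\le\alpha+1\},\quad
B_c=\{s\in S_c:\pi_{sc}\le\beta\},\quad
G_c=\{s\in S_c:\pi_{sc}\le\alpha,\ \mu_{sc}=1\}.
\]
The sets $A_c$ and $B_c$ are prefixes. An optimal option has nonnegative surplus, so
\begin{equation}\label{eq:opt}
c\text{ is optimal for }s\quad\Longrightarrow\quad s\in A_c\ \text{ and }\ \mu_{sc}\,p_c\le m .
\end{equation}

\begin{lemma}\label{lem:prices}
In (i) and (ii), let $z$ be an optimal option of $s$ and let $c\succ_sz$.
\begin{itemize}
\item[(i)] If $\pi_{sc}\le\alpha$, then $p_c\ge1/\mu_{sc}$. If moreover $z$ is $\emptyset$ or lies in the region of $c$, then $p_c\ge p_z+1/\mu_{sc}$.
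\item[(ii)] If $\alpha<\pi_{sc}\le\beta$, and $z$ is $\emptyset$ or lies in the region of $c$, then $p_z\le1/2$.
\item[(iii)] If a college $c$ has an applicant $s$ with $\pi_{sc}>\alpha$, then $\delta_c(G_c;x)>D$ and $p_c\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $u_{sc}-\mu_{sc}p_c=U_{sc}\le U_{sz}\le u_{sz}-\mu_{sz}p_z$ and $u_{sc}\ge u_{sz}+1$. Therefore $\mu_{sc}p_c\ge1+\mu_{sz}p_z$. If $z$ lies in the region of $c$, then $\mu_{sz}\ge\mu_{sc}$. Both assertions follow.

(ii) If $z\ne\emptyset$, then $\mu_{sz}=2m$, and \eqref{eq:opt} applies.

(iii) The prefix $T=\{t:\pi_{tc}\le\alpha\}$ satisfies $\delta_c(T;x)>\alpha$, because this sum is the value of $\pi$ at the first applicant outside $T$. Each $t\in T\setminus G_c$ has a college $c'\succ_tc$ in the region of $c$ with $\alpha-1<\pi_{tc'}<\beta+1$, and $\delta_{tc}(x)\le\delta_{tc'}(x)$. For fixed $c'$, the applicants $t$ with $\pi_{tc'}$ in this interval are consecutive, so their values $\delta_{tc'}(x)$ sum to at most $\beta-\alpha+3$. There are at most $r-1$ choices of $c'$. By \eqref{eq:slack}, $\delta_c(G_c;x)>D$. In particular, some $t\in G_c$ has an optimal option worse than $c$, and (i) gives $p_c\ge1$.
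\end{proof}

\subsection{Rounding}

Consider the fractional matchings whose support is contained in that of $x$ and which agree with $x$ on the $4m$ quantities
\[
\nu_c(\cdot),\qquad\delta_c(A_c;\cdot),\qquad\delta_c(B_c;\cdot),\qquad\delta_c(G_c;\cdot)\qquad(c\in C).
\]
They form a nonempty polytope, described on the support of $x$ by nonnegativity and $n+4m$ equations. Let $x'$ be a vertex. It has at most $n+4m$ positive coordinates, and each student accounts for at least one. Hence \emph{at most $4m$ students randomize in $x'$}.

\begin{lemma}\label{lem:goal}
A feasible matching $Y$ is ER-$k$ and NW-$\ell$ if
\begin{itemize}
\item[(R1)] all but at most $D$ students $s$ receive $Y_s$ with probability one in $x'$;
\item[(R2)] for each $c$, every student assigned to $c$ belongs to $A_c$;
\item[(R3)] for each $c$, no student in $B_c$ claims $c$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\delta_c(A_c;x')=\delta_c(A_c;x)\le\alpha+2$. By (R1), at most $\alpha+2+D=k$ members of $A_c$ desire $c$ in $Y$. Since $A_c$ is a prefix, (R2) gives ER-$k$.

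Suppose $s$ claims $c$. By (R3), $s\notin B_c$, so $B_c\ne S_c$ and $\delta_c(B_c;x')=\delta_c(B_c;x)>\beta$. By (R1), more than $\beta-D=\ell$ members of $B_c$ desire $c$. They rank above $s$ and do not claim $c$, so they all object.
\end{proof}

We begin with the polymatroidal case, where no repair is needed after rounding.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The fractional matchings with load in $\conv F$, viewed as vectors indexed by $X$, form the intersection of two integral polymatroids. Such an intersection has integer vertices \citep{Edm70}. Thus $x'$ is a convex combination of feasible matchings. Let $Y$ be one that has positive weight.

Every student receives in $Y$ an option in the support of $x'$. This gives (R1), and \eqref{eq:opt} gives (R2). The average load $\nu(x')=\nu(x)$ maximizes $p\cdot\nu$ over $\conv F$, so $\nu(Y)$ does too.

Suppose $s\in B_c$ claims $c$, and let $z=Y_s$. By Lemma~\ref{lem:prices}(i) or (iii), $p_c>0$, and therefore $\nu(Y)+e_c\notin F$. As the claim is feasible, $z$ must be a college in the region of $c$. Since $\nu(Y)-e_z+e_c\in F$, we have $p_c\le p_z$. If $\pi_{sc}\le\alpha$, this contradicts Lemma~\ref{lem:prices}(i). Otherwise parts (ii) and (iii) give $p_z\le1/2<1\le p_c$, again a contradiction. So (R3) holds, and Lemma~\ref{lem:goal} applies.
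\end{proof}

For a general constraint, rounding may leave some claims. We remove them one at a time, and use the value $p\cdot\nu(Y)$ to bound the number of students affected.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\tau=4m+\Delta$. Starting from $x'$, unmatch every student who randomizes. The load becomes an integer vector below $\nu(x)$, so it lies in $\conv F$. After unmatching at most $\Delta$ further students we obtain a feasible matching $Y^0$. \emph{Mark} the at most $\tau$ students unmatched in these two steps. By \eqref{eq:opt}, every option used in $x'$ has price at most $m$. Lemma~\ref{lem:eq} therefore gives
\begin{equation}\label{eq:gap}
p\cdot\nu(Y)-p\cdot\nu(Y^0)\le m\tau\qquad\text{for every feasible matching }Y .
\end{equation}

Start with $Y=Y^0$. While some student $s\in B_c$ claims some college $c$, perform the applicable step.
\begin{itemize}
\item \emph{Move.} If $\pi_{sc}\le\alpha$, move $s$ to $c$ and mark her.
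\item \emph{Replacement.} If $\pi_{sc}>\alpha$, choose an unmarked $t\in G_c$ who desires $c$. Make $s$ unmatched, move $t$ to $c$, and mark both. We say that $s$ is \emph{removed} and $t$ is \emph{inserted}.
\end{itemize}
In either step the new load is at most $\nu(Y)-e_{Y_s}+e_c$, so $Y$ stays feasible. Property (R2) holds for $Y^0$ and is preserved.

\medskip\noindent\textbf{At most $D$ students are ever marked.}
Consider any moment of the process, and let $\varphi_s=p_{Y_s}-p_{Y^0_s}$. By \eqref{eq:gap}, $\sum_s\varphi_s\le m\tau$. Unmarked students have $\varphi_s=0$, and initially marked students have $\varphi_s\ge0$. Each remaining student has an optimal option in $Y^0$ and is of one of three kinds.
\begin{enumerate}
\item A student $t$ who was inserted at some college $c$. There is a single region and $\mu_{tc}=1$, so every $c'\succ_tc$ has $h(\pi_{tc'})=0$ and $\mu_{tc'}=1$. Hence $t$ is never removed afterwards, and her current college $c'\succeq_tc$ has $\pi_{tc'}\le\alpha$ and $\mu_{tc'}=1$. Lemma~\ref{lem:prices}(i) gives $\varphi_t\ge1$.
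\item A student $s$ who has been removed. At her first removal she claimed a college $c\succ_sY_s\succeq_sY^0_s$ with $\alpha<\pi_{sc}\le\beta$. Lemma~\ref{lem:prices}(ii) gives $p_{Y^0_s}\le1/2$, so $\varphi_s\ge-1/2$.
\item A student $s$ who has taken part only in moves. Her current college $c$ satisfies $c\succ_sY^0_s$ and $\pi_{sc}\le\alpha$. Lemma~\ref{lem:prices}(i) gives $\varphi_s\ge1/(2m)$.
\end{enumerate}
Let $R$ be the number of replacements so far, and $M$ the number of students of the third kind. There are exactly $R$ students of the first kind and at most $R$ of the second. Thus $R/2+M/(2m)\le m\tau$. Since $m\ge2$, the number of marked students is at most
\[
\tau+2R+M\ \le\ \tau+mR+M\ \le\ \tau+2m^2\tau\ =\ D .
\]

\noindent\textbf{A replacement can always be carried out.}
When one is called for at $c$, Lemma~\ref{lem:prices}(iii) gives $\delta_c(G_c;x')>D$. Marked students contribute at most $D$ to this sum, and unmarked students have the same option in $Y$ as in $x'$. So some unmarked member of $G_c$ desires $c$.

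\medskip\noindent\textbf{Termination.}
There are at most $2m\tau$ replacements, and each move improves one student without affecting the others. The process therefore ends. The final matching satisfies (R1)--(R3), and Lemma~\ref{lem:goal} applies.
\end{proof}

\subsection{Tightness}

The ratio $r/(r-1)$ is optimal in both parts of Theorem~\ref{thm:main}. Our example, like that of \citet{WSKY26}, has a single shared seat, but it uses groups in place of individual students.

\begin{theorem}\label{thm:tight}
Let $m\ge r\ge2$, $k\ge0$ and $\ell>\lfloor rk/(r-1)\rfloor$ be integers. There is a market with $m$ colleges in which no matching is ER-$k$ and NW-$\ell$. Its constraint is linear and polymatroidal, with regions of size at most $r$.
\end{theorem}

\begin{proof}
Let $d=\ell-k$, so that $(r-1)d\ge k+1$. Colleges $c_1,\dots,c_r$ can admit one student in total, and any other colleges have capacity zero. There are $r$ disjoint groups $T_1,\dots,T_r$ of $d$ students each. Every student applies to $c_1,\dots,c_r$, and the members of $T_i$ rank $c_i$ first. College $c_i$ ranks some $k+1$ students outside $T_i$ first, then the members of $T_i$, and then the rest.

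In the empty matching there are claims without objections. In any other feasible matching exactly one student is matched, say $s\in T_i$. If she is at $c_i$, at least $k+1$ students above her desire $c_i$, so ER-$k$ fails. Otherwise she claims $c_i$. At most $(k+1)+(d-1)=\ell$ students rank above her there, so NW-$\ell$ fails.
\end{proof}

With $r=m$, this also shows that Proposition~\ref{prop:base} cannot be improved when $k\le m-2$.

\section{Cutoff Algorithm with Reserves}

We now drop convexity and assume instead that colleges are oversubscribed. The algorithm lowers cutoffs while holding a small reserve of students unmatched. At the end it exchanges reserve students with the highest-ranked potential claimants, who thereby become objectors. An exchange must leave all loads and envy counts unchanged, so we first sort students into interchangeable classes. Throughout this section $d\ge1$ is an integer and $\gamma_m=2^{m-1}m!$.

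\subsection{Labels and Reserves}

A \emph{label} is a sequence of distinct colleges, some of them starred, whose first entry, if any, is starred. Let $z(v)$ be the last starred college of a label $v$, with $z(v)=\emptyset$ for the empty label. Labels form a rooted tree in which the children of $v$ arise by appending one college. A label of length $j\ge1$ has $2(m-j)$ children. Put
\[
q_j=\big(2^{m-j}(m-j)!-1\big)\,d\qquad(1\le j\le m).
\]
Then $q_m=0$, $q_j\ge(m-j)(d+2q_{j+1})$ for $j<m$, and $mq_1<\gamma_md$.

Suppose each student $s$ carries a label $v_s$, and let $N(v)$ be the number of students with label $v$. For a label $v$ of length $j\ge1$ define, from the leaves upward,
\[
I(v)=N(v)+\sum_{w\text{ child of }v}H(w),\qquad H(v)=\min\{I(v),q_j\},\qquad\sigma(v)=I(v)-H(v).
\]
Put $\sigma=0$ on the empty label. Of the students with label $v$, we shall assign $\sigma(v)$ to $z(v)$ and leave the others unmatched.

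\begin{lemma}\label{lem:labels}
\begin{itemize}
\item[(i)] If $v$ has length $j$ and $\sigma(v)>0$, then $N(v)-\sigma(v)\ge(m-j)d$.
\item[(ii)] The sum of $N(v)-\sigma(v)$ over all nonempty labels is less than $\gamma_md$.
\item[(iii)] Suppose one student's label changes from $v$ to a child $w$ of $v$. Either $\sigma$ is unchanged, or $\sigma(w)$ rises by one and the only other possible change is a fall by one at a single label, which is $v$ or an ancestor of $v$. In the latter case, if $\sigma(v)>0$ beforehand, then $\sigma(v)$ falls.
\end{itemize}
\end{lemma}

\begin{proof}
By definition, $N(v)-\sigma(v)=H(v)-\sum_wH(w)$, where $w$ ranges over the children of $v$. If $\sigma(v)>0$, then $H(v)=q_j$, and (i) follows from the choice of the $q_j$. Summed over all nonempty labels, the identity telescopes to the sum of $H$ over the $m$ labels of length one. This proves (ii).

For (iii), note that $I(w)$ rises by one. If $H(w)$ rises too, then for nonempty $v$ this cancels the fall of $N(v)$, and $\sigma$ is unchanged everywhere. Otherwise $\sigma(w)$ rises by one and, for nonempty $v$, $I(v)$ falls by one. At a label with $\sigma>0$, a fall of $I$ lowers $\sigma$ and leaves $H$ unchanged. At a label with $\sigma=0$, it lowers $H$ and passes to the parent. So the fall stops at the first label with $\sigma>0$ on the way to the root, if there is one.
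\end{proof}

\subsection{Algorithm Description}

The algorithm maintains the labels and, for each college $c$, a prefix $O_c$ of students who have received an offer. Initially all labels and prefixes are empty. Define
\[
\lambda_c=\sum_{v:\,z(v)=c}\sigma(v),\qquad\eta_c=|O_c|-\sum_{v:\,c\text{ occurs in }v}\sigma(v).
\]
The following operations are applied, in any order, until none is applicable.
\begin{itemize}
\item \emph{Offer.} If $O_c\ne S_c$ and $\eta_c<k$, add the next applicant of $c$ to $O_c$.
\item \emph{Record.} If $s\in O_c$, $c$ does not occur in $v_s$, $z(v_s)\succ_sc$, and $\sigma(v_s)>0$, append $c$ to $v_s$ without a star.
\item \emph{Promote.} If $s\in O_c$ and $c\succ_sz(v_s)$, append $c$ to $v_s$ with a star, provided that the resulting vector $\lambda$ lies in $F$.
\end{itemize}
Every college $c$ occurring in $v_s$ satisfies $s\in O_c$ and $z(v_s)\succeq_sc$ at all times. In particular, Promote never repeats a college.

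The output $Y$ is then formed as follows. Take a label $v$ with $\sigma(v)>0$. For each college $c$ not occurring in $v$, consider the students with label $v$ who lie outside $O_c$ and prefer $c$ to $z(v)$. Set aside the $d$ of them whom $c$ ranks highest, or all of them if there are fewer. Assign to $z(v)$ any $\sigma(v)$ students with label $v$ who have not been set aside; Lemma~\ref{lem:labels}(i) guarantees that there are enough. Once every such label has been treated, all remaining students are unmatched.

\begin{theorem}\label{thm:reserve}
Let $F$ be hereditary. Suppose that $k\ge\gamma_md$, and that every feasible matching leaves at least $\gamma_md$ applicants of each college unmatched. Then the algorithm computes in polynomial time a matching that is ER-$k$ and NW-$(k+d-1)$.
\end{theorem}

\begin{proof}
\textbf{Feasibility and ER-$k$.}
A label contains all colleges occurring in its ancestors. So by Lemma~\ref{lem:labels}(iii), neither Record nor Promote increases any $\eta_c$. By the same lemma, Record leaves $\lambda$ unchanged. Hence $\lambda\in F$ and $\eta_c\le k$ throughout, and $Y$ is feasible because $\nu(Y)=\lambda$.

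At termination Record is not applicable. A member of $O_c$ therefore fails to desire $c$ exactly when she is matched and $c$ occurs in her label. So exactly $\eta_c\le k$ members of $O_c$ desire $c$. All students assigned to $c$ lie in the prefix $O_c$, which proves ER-$k$.

\medskip\noindent\textbf{No unmatched student has a claim.}
Fix $c$. At termination $\eta_c=k$ or $O_c=S_c$, and in either case the hypotheses give $\eta_c\ge\gamma_md$. By Lemma~\ref{lem:labels}(ii), some $t\in O_c$ who desires $c$ is matched or has the empty label. Thus $c\succ_tz(v_t)$. Promoting $t$ would produce a load of at most $\lambda+e_c$, yet this operation is not applicable. Hence $\lambda+e_c\notin F$.

\medskip\noindent\textbf{Every claim has at least $k+d$ objections.}
Let $t\in O_c$ be matched and desire $c$. Since $\sigma(v_t)>0$, promoting her would produce the load $\lambda$ or $\lambda-e_{Y_t}+e_c$. The operation is not applicable, so the second vector is infeasible. Thus no member of $O_c$ claims $c$.

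Now suppose $s$ claims $c$. She is matched and lies outside $O_c$. Hence $O_c\ne S_c$ and $\eta_c=k$, and the $k$ members of $O_c$ who desire $c$ object. Moreover, $c$ does not occur in $v_s$ and $s$ was not set aside. So $d$ students with her label, all outside $O_c$ and ranked above her by $c$, were set aside. They are unmatched and object as well.

\medskip\noindent\textbf{Running time.}
There are at most $|X|$ offers and at most $|X|$ label extensions. The functions $I$, $H$ and $\sigma$ vanish outside the students' labels and their ancestors, which comprise at most $nm$ nonempty labels. Each operation can therefore be found and performed in polynomial time.
\end{proof}

\section{Exact Bounds under Arbitrary Hereditary Constraints}

In this section we assume neither convexity nor oversubscription.

\subsection{Two Colleges per Student}

When lists have length at most two, one reserve per college suffices. That reserve can use all $k$ units of envy, and it can be released safely if seats remain.

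\begin{theorem}\label{thm:two}
Let $F$ be hereditary and suppose every student has at most two acceptable colleges. For every $k\ge0$, a matching that is ER-$k$ and NW-$\lfloor mk/(m-1)\rfloor$ can be computed in polynomial time. In particular, ER-$k$ and NW-$\ell$ are compatible in all two-college markets if and only if $\ell\le2k$.
\end{theorem}

\begin{proof}
The last sentence follows from the first assertion and Theorem~\ref{thm:tight}. Let $d=\lfloor k/(m-1)\rfloor$. A \emph{state} consists of prefixes $(O_c)_{c\in C}$ and a feasible matching that assigns to each $c$ only members of $O_c$. A student is \emph{complete} if she lies in two of the prefixes, and \emph{pending at $c$} if she lies in $O_c$ only. A college is \emph{active} if some student pending at it is matched. A state is \emph{valid} if, for every $c$,
\begin{itemize}
\item[(V1)] at most $k$ members of $O_c$ desire $c$;
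\item[(V2)] if $c$ is active, at least $k$ students pending at $c$ are unmatched.
\end{itemize}

\noindent\textbf{Main loop.}
Start from the empty state, which is valid, and apply two operations as long as possible. The first grants a claim of a complete student, which preserves validity.

The second concerns a college with $O_c\ne S_c$. Let $s_c$ be its highest-ranked applicant outside $O_c$, and form a \emph{trial state} as follows. If $s_c$ is unmatched and pending at an active college, she first takes the seat of a matched student pending there, who becomes unmatched. Then $s_c$ is added to $O_c$. The trial state has the same load as before and satisfies (V1) and (V2), except that $k+1$ members of the enlarged $O_c$ may desire $c$. If it is valid, or can be turned into a valid state by granting one claim, we pass to that valid state.

The second operation is applied at most $|X|$ times. A complete student never becomes worse off, so the first is applied at most $2n$ times.

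\medskip\noindent\textbf{The terminal state.}
Let $\nu$ be the terminal load; below, ``active'', ``pending'' and ``complete'' refer to the terminal state unless the trial state is mentioned. Suppose $O_c\ne S_c$. The trial state for $c$ is invalid. Hence exactly $k$ members of $O_c$ desire $c$, and $s_c$ desires $c$ in the trial state. We record three further facts.
\begin{itemize}
\item[(T1)] $\nu+e_c\notin F$. Otherwise all these $k+1$ students claim $c$ in the trial state. If one of them is complete there, granting her claim gives a valid state. If none is, they are all unmatched and pending at $c$, and granting any one of their claims on $c$ gives a valid state.
\item[(T2)] If $s_c$ is pending at an active college $c'$, then $c\succ_{s_c}c'$ and $\nu-e_{c'}+e_c\notin F$. Indeed, in the trial state she is complete, is at $c'$, and desires $c$. A feasible move to $c$ would give a valid state.
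\item[(T3)] If $s_c$ is pending at an inactive college $c'$ with $\nu+e_{c'}\in F$, then $c\succ_{s_c}c'$. Otherwise, assigning her to $c'$ in the trial state would give a valid state.
\end{itemize}

\noindent\textbf{The output.}
At each active college $c'$, exactly $k$ pending students are unmatched. Keeping the load fixed, choose anew which ones. For every $c\ne c'$, consider the students pending at $c'$ who prefer $c$ to $c'$, and include the $d$ of them whom $c$ ranks highest, or all of them if there are fewer. This is possible because $(m-1)d\le k$. Then, as long as an unmatched student claims the college at which she is pending, \emph{add} her to it. Let $Y$ be the result. Its load satisfies $\nu(Y)\ge\nu$. Condition (V1) still holds, so $Y$ is ER-$k$.

\medskip\noindent\textbf{Objections.}
No member of $O_c$ claims $c$ in $Y$. For pending students this holds by construction. For complete students it follows from $\nu(Y)\ge\nu$ and heredity.

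Suppose $s$ claims $c$. Then $s\notin O_c$, so (T1) applies. Thus nobody was added to $c$, and no unmatched student claims $c$. Hence $s$ is matched to a college $c'$ at which she is pending. Nobody was added to $c'$, since otherwise $\nu(Y)-e_{c'}+e_c\ge\nu+e_c$ would be infeasible. So $c'$ is active and $\nu-e_{c'}+e_c\in F$. The $k$ members of $O_c$ who desire $c$ object to the claim. So do the $d$ students pending at $c'$ who were left unmatched for $c$, as they rank above $s$.

One more objection comes from $s_c$. By (T2) she is not pending at $c'$. She is therefore none of the students just counted, and she ranks above $s$. If she is unmatched, she objects. Otherwise she is matched to a college $c''$ at which she is pending. If $c''$ is active, she objects by (T2) and heredity. If not, she was added to $c''$, so $\nu(Y)\ge\nu+e_{c''}$. She then desires $c$ by (T3) and does not claim it by (T1). The claim thus has at least $k+d+1$ objections.
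\end{proof}

\subsection{Full Non-Wastefulness}

A claim has at most $n-1$ objections, so NW-$(n-1)$ is the same as non-wastefulness. Proposition~\ref{prop:base} reaches it only at $k=n-1$, where ER-$k$ imposes no restriction. The target $\lfloor mk/(m-1)\rfloor$ is at least $n-1$ exactly when $k\ge n-\lceil n/m\rceil$, and this threshold is the correct one.

\begin{theorem}\label{thm:full}
Under hereditary constraints, a matching that is Pareto efficient for the students, hence non-wasteful, and ER-$(n-\lceil n/m\rceil)$ can be computed in polynomial time. For all $n$ and $m$ there is a market in which no non-wasteful matching is ER-$k$ for a smaller $k$.
\end{theorem}

\begin{proof}
Start from the empty matching, and call $c$ \emph{available} if one more student can feasibly be assigned to it. In each round, every unassigned student who has an acceptable available college votes for her favorite such college. A college with the most votes admits the highest-ranked of its voters. The process stops when nobody votes. By heredity, the set of available colleges only shrinks.

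The outcome is that of a serial dictatorship in which the unmatched students come last. Suppose a feasible matching Pareto dominates it, and consider the first student whose option differs. By heredity her better college was available at her turn, a contradiction.

Suppose $c$ admits $s$ in a round with $n'$ voters. Students assigned earlier do not desire $c$, and unassigned students who did not vote are not applicants of $c$. The voters for $c$ number at least $\lceil n'/m\rceil$, and none of them ranks above $s$. So at most $n'-\lceil n'/m\rceil\le n-\lceil n/m\rceil$ students above $s$ desire $c$ in the outcome.

For the lower bound, let all pairs be acceptable and let the colleges admit one student in total. Divide the students into groups $T_1,\dots,T_m$ of size at most $\lceil n/m\rceil$. The members of $T_i$ rank $c_i$ first, and $c_i$ ranks them last. A non-wasteful matching assigns some $s\in T_i$ to $c_i$. All students outside $T_i$ then rank above $s$ and desire $c_i$.
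\end{proof}

\section{Conclusion}

Once the number of colleges is taken into account, a given tolerance for envy can secure more objections than the frontier $\ell=k$ indicates. For fixed $m$ and growing $k$, the best ratio $\ell/k$ tends to $m/(m-1)$ under linear packing constraints, and to $r/(r-1)$ under polymatroidal constraints with regions of size at most $r\le m$.

Three questions remain. First, are ER-$k$ and NW-$\lfloor mk/(m-1)\rfloor$ compatible in every market with hereditary constraints? For $m\ge3$ we have not shown any gain over $\ell=k$ that holds uniformly over all such markets: our results require a bounded defect, oversubscription, short lists, or $k$ large relative to $n$. Second, can the additive error in Theorem~\ref{thm:main} be removed, at least for polymatroids? This would matter for small values of $k$. Third, can the matchings of Theorem~\ref{thm:main} be found in polynomial time?

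\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2024)]{ABB24}
H.~Aziz, A.~Baychkov, and P.~Bir\'o.
Cutoff stability under distributional constraints with an application to summer internship matching.
\emph{Mathematical Programming}, 203(1):247--269, 2024.

\bibitem[Bir\'o et~al.(2010)]{BFIM10}
P.~Bir\'o, T.~Fleiner, R.~W. Irving, and D.~F. Manlove.
The college admissions problem with lower and common quotas.
\emph{Theoretical Computer Science}, 411:3136--3153, 2010.

\bibitem[Cho et~al.(2024)]{Cho24}
S.-H. Cho, K.~Kimura, K.~Liu, K.-g. Liu, Z.~Liu, Z.~Sun, K.~Yahiro, and M.~Yokoo.
Fairness and efficiency trade-off in two-sided matching.
In \emph{Proceedings of AAMAS}, pages 372--380, 2024.

\bibitem[Echenique et~al.(2021)]{EMZ21}
F.~Echenique, A.~Miralles, and J.~Zhang.
Constrained pseudo-market equilibrium.
\emph{American Economic Review}, 111(11):3699--3732, 2021.

\bibitem[Edmonds(1970)]{Edm70}
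J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem[Hamdan(2026)]{Ham26}
A.~Hamdan.
Very justified envy.
arXiv:2609.07682, 2026.

\bibitem[He et~al.(2018)]{HMPY18}
Y.~He, A.~Miralles, M.~Pycia, and J.~Yan.
A pseudo-market approach to allocation with priorities.
\emph{American Economic Journal: Microeconomics}, 10(3):272--314, 2018.

\bibitem[Hylland and Zeckhauser(1979)]{HZ79}
A.~Hylland and R.~Zeckhauser.
The efficient allocation of individuals to positions.
\emph{Journal of Political Economy}, 87(2):293--314, 1979.

\bibitem[Kamada and Kojima(2015)]{KK15}
Y.~Kamada and F.~Kojima.
Efficient matching under distributional constraints: Theory and applications.
\emph{American Economic Review}, 105(1):67--99, 2015.

\bibitem[Kamada and Kojima(2017)]{KK17}
Y.~Kamada and F.~Kojima.
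Stability concepts in matching under distributional constraints.
\emph{Journal of Economic Theory}, 168:107--142, 2017.

\bibitem[Kojima et~al.(2018)]{KTY18}
F.~Kojima, A.~Tamura, and M.~Yokoo.
Designing matching mechanisms under constraints: An approach from discrete convex analysis.
\emph{Journal of Economic Theory}, 176:803--833, 2018.

\bibitem[Nguyen and Vohra(2018)]{NV18}
T.~Nguyen and R.~Vohra.
Near-feasible stable matchings with couples.
\emph{American Economic Review}, 108(11):3154--3169, 2018.

\bibitem[Song et~al.(2026)]{SNL26}
H.~Song, T.~Nguyen, and Y.-s. Lin.
Matching with committee preferences.
arXiv:2602.19009, 2026.

\bibitem[Starr(1969)]{Starr69}
R.~M. Starr.
Quasi-equilibria in markets with non-convex preferences.
\emph{Econometrica}, 37(1):25--38, 1969.

\bibitem[Takeshima et~al.(2025)]{TKK25}
R.~Takeshima, K.~Kimura, A.~Kuroki, T.~Wakasugi, and M.~Yokoo.
A new relaxation of fairness in two-sided matching respecting acquaintance relationships.
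arXiv:2508.15296, 2025.

\bibitem[Wakasugi et~al.(2026)]{WSKY26}
T.~Wakasugi, Z.~Sun, K.~Kimura, and M.~Yokoo.
Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints.
arXiv:2605.00134, 2026. Revised version by Z.~Sun, K.~Kimura, and M.~Yokoo.

\end{thebibliography}

\end{document}
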